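\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\stat}{stat}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\inte}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}

\title{Recurrence of characteristics in planar stationary action problems without symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Poincar\'e recurrence and a linking obstruction are used to construct stationary trajectories in planar potential wells that need not be even. The potential is assumed to be $C^2$, and smooth with positive definite Hessian away from its minimum. If it is positively homogeneous of degree greater than two, then the action with zero terminal cost has infinitely many stationary points, for every initial position and every horizon. For a Baire generic such potential, the same is true with both endpoints prescribed. Without homogeneity, stationary points for zero terminal cost still exist on arbitrarily long horizons. However, one potential satisfying the Ambrosetti--Rabinowitz condition has none on any given compact interval of horizons, from suitable initial positions.
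\end{abstract}

\section{Introduction}

McEneaney and Dower \cite{MD15,MD17} solve boundary value problems for conservative systems by treating the action as the cost in a control problem. On long horizons this cost is typically unbounded below, and its infimum is replaced by its set of stationary values. Basco, Dower, McEneaney and Yegorov \cite{BDMY} describe the stationary controls through the initial momenta of characteristics, and prove a verification theorem for them. These results identify a stationary trajectory when there is one. They leave open whether there is one, and the mass-spring example in \cite{BDMY} shows that the stationary value can be empty.

Existence is hardest to decide for superquadratic potentials, whose action is unbounded below on every horizon. The customary hypothesis is the Ambrosetti--Rabinowitz condition
\begin{equation}\label{eq:AR}
x\cdot\nabla V(x)\ge \mu V(x)>0\quad\text{for some $\mu>2$ and all large $|x|$}.
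\end{equation}
In one dimension, counting zeros gives infinitely many solutions \cite{Ehr}. For systems, Clarke and Ekeland \cite{CE} obtained existence on short horizons. Ekeland, Ghoussoub and Tehrani \cite{EGT} proved that any two points are joined in any given time by infinitely many trajectories if $V$ is \emph{even}, under a growth restriction that Bolle \cite{Bol} removed. Their method perturbs the minimax levels of an even functional. It tolerates some asymmetric terms of lower order \cite{BGT,EG}, but it does not apply to a potential such as $V(x)=(|x|+\frac12x_1)^4$, whose asymmetry is of leading order.

This paper replaces symmetry by recurrence, for convex potentials in the plane as specified in assumption (A) below. There are three conclusions.
\begin{enumerate}
\item With zero terminal cost, the stationary value is nonempty on arbitrarily long horizons, from every initial position (Theorem \ref{thm:return}).
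\item If $V$ is also positively homogeneous of degree $\mu>2$, this value is an unbounded set for every initial position and every horizon (Theorem \ref{thm:free}). For generic such $V$, any two points are joined in any given time by infinitely many trajectories (Theorem \ref{thm:bolza}).
\item Homogeneity cannot be replaced by \eqref{eq:AR} (Theorem \ref{thm:example}).
\end{enumerate}

Several ingredients are classical. Periodic motions between two rest points go back to Seifert \cite{Sei}, and one is obtained here from Clarke's dual principle \cite{Cla}. It bounds a surface of section in the manner of Birkhoff \cite{Bir}. Such sections are known for smooth strongly convex energy levels \cite{HWZ,FK}. A direct construction is given because homogeneous potentials are in general not smooth at the origin. The idea that area preservation forces a curve to meet its own iterates underlies Lagrangian Poincar\'e recurrence \cite{GG}, and sections have been used by Colin, Hryniewicz and Rechtman to study the multiplicity of Reeb chords. Arguments of this kind concern a fixed energy. To prescribe the \emph{time}, the intersections must persist while the endpoints move, uniformly in the number of iterates. This is obtained from a relation of Arnold \cite{Arn} in the cohomology of configuration spaces, with recurrent trajectories serving as punctures.

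Section \ref{sec:prelim} fixes the setting. Section \ref{sec:brake} constructs the return map, and Section \ref{sec:main} contains the existence theorems. Section \ref{sec:example} presents the example, and genericity is proved in the Appendix.

\section{Preliminaries and main assumptions}\label{sec:prelim}

Positions lie in $\R^2$ and the initial time is zero. The inertia operator is the identity, as can always be arranged by a linear change of coordinates. Given $T>0$ and $a\in\R^2$, the action with zero terminal cost and its stationary value are
\[
J_T(a,u)\doteq\int_0^T\tfrac12|u(t)|^2-V(x(t))\,dt,
\qquad
\widetilde W_T(a)\doteq\stat_{u\in L^2([0,T];\R^2)}J_T(a,u).
\]
Here $x(t)=a+\int_0^tu$, and $\stat$ denotes the set of critical values, as in \cite{BDMY}. By the first variation formula, $u$ is stationary if and only if
\begin{equation}\label{eq:free}
\ddot x=-\nabla V(x),\qquad x(0)=a,\qquad \dot x(T)=0.
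\end{equation}
If the terminal position $b$ is prescribed, stationarity is instead equivalent to the Bolza problem
\begin{equation}\label{eq:bolza}
\ddot x=-\nabla V(x),\qquad x(0)=a,\qquad x(T)=b.
\end{equation}

The first of the following assumptions holds throughout. The second is imposed only where stated.
\begin{enumerate}
\item[(A)] $V\in C^2(\R^2)\cap C^\infty(\R^2\setminus\{0\})$, $V(0)=0$, $\nabla V(0)=0$, and $\nabla^2V(x)$ is positive definite for $x\ne0$.
\item[(H)] There is $\mu>2$ such that $V(Rx)=R^\mu V(x)$ for all $R>0$ and $x\in\R^2$.
\end{enumerate}
Under (A), $V$ is strictly convex and coercive, and Newton's equation has a complete symplectic flow of class $C^1$. Unlike in \cite{BDMY}, the Hessian is not required to be bounded. A \emph{trajectory} is a solution of Newton's equation. Its \emph{state} is $(x,\dot x)$ and its \emph{energy} is $\frac12|\dot x|^2+V(x)$.

Under (H), put $\alpha\doteq\mu/2-1>0$. If $y$ is a trajectory of energy one, then
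\begin{equation}\label{eq:scale}
x(t)=R\,y(R^\alpha t)
\end{equation}
is a trajectory of energy $R^\mu$.

A \emph{brake orbit} is a nonconstant trajectory on a compact interval that is at rest at both ends. It is \emph{simple} if it is injective. The winding number of a plane loop $A$ about a point $z$ is denoted by $\ind(A,z)$.

\section{Brake orbits and the return map}\label{sec:brake}

Fix an energy $E>0$ and let $\Omega\doteq\{V\le E\}$. All trajectories in this section have energy $E$.

\subsection{Construction of the return map}

\begin{lemma}\label{lem:brake}
There exists a simple brake orbit.
\end{lemma}

\begin{proof}
Let $g$ and $h$ be the gauge and the support function of $K=\{(x,v):\frac12|v|^2+V(x)\le E\}$. This body is strictly convex and has a $C^2$ boundary. Hence $\frac12g^2$ and $\frac12h^2$ are Legendre dual $C^1$ functions with mutually inverse gradients. Consider
\[
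\lambda\doteq\min\Big\{\int_0^1h(-\dot v,\dot x)^2\,ds\ :\ x\in H^1,\ v\in H_0^1,\ \int_0^1v\cdot\dot x\,ds=1\Big\}.
\]
Modulo translations of $x$, the cost is convex and coercive and the constraint is weakly continuous. So the minimum is attained and is positive.

By homogeneity, the Lagrange multiplier equals $\lambda$. After a translation of $x$, the Euler--Lagrange equation therefore reads
\[
z\doteq\tfrac\lambda2(x,v)=\nabla(\tfrac12h^2)(-\dot v,\dot x),
\quad\text{that is,}\quad
(-\dot v,\dot x)=\nabla(\tfrac12g^2)(z).
\]
Thus every minimizer is $C^1$, and $g(z)=h(-\dot v,\dot x)$ is constant, with value $\sqrt\lambda$. On $\partial K$, the vector $\nabla g$ is a positive multiple of $(\nabla V,v)$. Hence $z/\sqrt\lambda$ is a reparametrization of the states of a brake orbit.

Suppose that $v(s)=0$ for some $s\in(0,1)$. Then
\[
\int_0^sv\cdot\dot x=\tfrac12\int_0^s(v\cdot\dot x-x\cdot\dot v)=\lambda^{-1}\int_0^sh^2=s.
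\]
The restriction to $[0,s]$, stretched to $[0,1]$ and normalized, has cost $s\lambda<\lambda$. So there is no interior rest point.

Now suppose that $x(s_1)=x(s_2)$ with $s_1<s_2$. Conservation of energy gives $|v(s_1)|=|v(s_2)|$. If these are nonzero, then $0<s_1<s_2<1$. In that case, replace $(x,v)$ on $[s_1,s_2]$ by
\[
s\mapsto\big(x(s_1+s_2-s),\ v(s_1)+v(s_2)-v(s_1+s_2-s)\big).
\]
The cost is unchanged because $h$ is even in its second argument. The constraint is unchanged because $\int_{s_1}^{s_2}\dot x=0$. The new pair is a minimizer and hence is $C^1$, so $\dot x(s_1)=-\dot x(s_2)$. In all cases, therefore, $v(s_1)=-v(s_2)$. By reversibility there is a rest point strictly between $s_1$ and $s_2$, a contradiction.
\end{proof}

Let $\gamma$ be any simple brake orbit and let $\Gamma$ be its trace. Extend $\gamma$ to a periodic trajectory, and denote its set of states by $\mathcal O$. Near a rest time $t_0$, $\gamma$ is a smooth function of $(t-t_0)^2$, with derivative $-\frac12\nabla V(\gamma(t_0))\ne0$. Hence $\Gamma$ is an embedded $C^3$ arc, which meets $\partial\Omega$ only at its ends and does so orthogonally. It is parametrized by arclength $\sigma\in[0,L]$.

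The two components $D_+$, $D_-$ of $\Omega\setminus\Gamma$ are called its \emph{sides}. An \emph{excursion} is a maximal piece of a trajectory lying in one side. Let $d$ denote Euclidean distance to $\Gamma$.

\begin{lemma}\label{lem:excursion}
\begin{enumerate}
\item[(i)] Suppose that the velocity at a point $x$ of an excursion is orthogonal to $x-q$, where $q$ is a nearest point of $\Gamma$. Then $d$ has a strict local maximum there along the excursion.
\item[(ii)] There are $0<\tau_-\le\tau_+<\infty$ such that every excursion has duration in $[\tau_-,\tau_+]$. Along it, $d$ first increases strictly and then decreases strictly.
\end{enumerate}
\end{lemma}

\begin{proof}
If $q$ is an end of $\Gamma$ and $x\in\Omega\setminus\{q\}$, strict convexity gives $\nabla V(q)\cdot(x-q)<0$. Moving from $q$ along $\Gamma$ then reduces the distance to $x$. So a nearest point $q=\Gamma(\sigma)$ to $x\in\Omega\setminus\Gamma$ is not an end, and $x=q+dn$ with $n$ a unit normal.

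Write $\Gamma''(\sigma)=\kappa n$ and $\phi(r)=V(q+rn)-V(q)$. The function $\phi$ is strictly convex. Let $u=\dot x\cdot\Gamma'(\sigma)$. The normal component of Newton's law for $\gamma$, and conservation of energy for $x$, give
\begin{equation}\label{eq:normal}
2(E-V(q))\,\kappa=-\phi'(0),
\qquad
u^2+(\dot x\cdot n)^2=2(E-V(q))-2\phi(d).
\end{equation}

Suppose that $\dot x\cdot n=0$ at time zero. The function $B(t)=|x(t)-\Gamma(\sigma+ut)|$ majorizes $d(x(t))$, with equality at zero. It satisfies $\dot B(0)=0$ and
\[
\ddot B(0)=-\phi'(d)-\kappa u^2=\phi'(0)-\phi'(d)+2\kappa\phi(d).
\]
The last expression is negative if $\kappa\phi(d)\le0$. By \eqref{eq:normal}, $\kappa<0$ implies $\phi(d)>0$. The only remaining case is $\kappa>0$ and $\phi(d)>0$. Then $\phi'(d)>0$, and the middle expression is negative. This proves (i).

At a local minimum of $d$ along an excursion, $|x(t)-q|$ would also have a local minimum, so (i) would apply. Hence $d$ has no local minimum, and only the bounds on the duration remain to be proved.

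Near $\Gamma$, write $x=\Gamma(\sigma)+\delta n(\sigma)$, with $n$ a continuous unit normal. Differentiation and \eqref{eq:normal} give
\begin{equation}\label{eq:delta}
\ddot\delta=-\phi'(\delta)-\frac{\kappa u^2}{1-\kappa\delta}=-Q(\sigma)\delta+o(|\delta|)+O(\dot\delta^2),
\qquad
Q\doteq\phi''(0)+6\kappa^2(E-V(q)),
\end{equation}
uniformly in $\sigma$. In particular $|\ddot\delta|\le C(|\delta|+|\dot\delta|)$. An excursion of small duration $\tau$ stays near $\Gamma$, and both $\delta$ and $\dot\delta$ vanish somewhere on its closure. Thus $\max|\dot\delta|\le C\tau(1+\tau)\max|\dot\delta|$, which bounds $\tau$ below.

Suppose that arbitrarily long trajectory segments avoid $\Gamma$. On each, $d$ is bounded and has at most two intervals of monotonicity. So there are segments $x_k:[-k,k]\to\Omega\setminus\Gamma$ on which the oscillation of $d$ tends to zero. A subsequence converges to a trajectory along which $d$ is constant. The constant must be zero, so the limit lies in $\mathcal O$.

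By \eqref{eq:delta}, a subsequence of $\delta_k/(|\delta_k(0)|+|\dot\delta_k(0)|)$ then converges to a nonzero solution of $\ddot\eta=-Q\eta$ on $\R$ that does not change sign. Here $Q\ge0$, with strict inequality away from the origin. So $|\eta|$ is concave on $\R$, hence constant, hence zero. This is a contradiction.
\end{proof}

A trajectory outside $\mathcal O$ meets $\Gamma$ transversally and at interior points, by uniqueness of solutions. Let $\Sigma_\pm$ be the set of states on $\Gamma$ whose velocity points transversally into $D_\pm$. In the coordinates $\sigma$ and $u=\dot x\cdot\Gamma'(\sigma)$, each is the bounded region
\[
\{0<\sigma<L,\ u^2<2(E-V(\Gamma(\sigma)))\},
\]
which is homeomorphic to the plane. A sequence tends to the point $\infty$ of its one point compactification exactly when it approaches $\mathcal O$.

Excursions into $D_\pm$ are identified with their initial states in $\Sigma_\pm$. By Lemma \ref{lem:excursion}, passing to the final state defines $C^1$ diffeomorphisms
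\[
P:\Sigma_\pm\to\Sigma_\mp .
\]
They preserve $du\wedge d\sigma$, which is the restriction of the symplectic form. Running an excursion backwards defines an involution $\iota$ of $\Sigma_\pm$. It equals $P$ followed by $(\sigma,u)\mapsto(\sigma,-u)$, so it preserves area and reverses orientation. Let $\beta_\pm\subset\Sigma_\pm$ consist of the excursions that contain a rest point.

\begin{lemma}\label{lem:beta}
\begin{enumerate}
\item[(i)] Each $\beta_\pm$ is a properly embedded line in $\Sigma_\pm$, and $\iota$ exchanges the two components of its complement.
\item[(ii)] There is a simple brake orbit that meets $\Gamma$ exactly once, and transversally.
\end{enumerate}
\end{lemma}

\begin{proof}
Send each point of the open arc $\partial\Omega\cap D_\pm$ to the excursion that is at rest there. This map is continuous. It is injective, since by Lemma \ref{lem:excursion} a rest point is the unique maximum of $d$ on its excursion. It is proper, since the rest states approach $\mathcal O$ at the ends of the arc and durations are bounded. Thus $\beta_\pm\cup\{\infty\}$ is a Jordan curve. The map $\iota$ fixes it pointwise and reverses orientation, which proves (i).

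It follows that each of $\beta_+$ and $P(\beta_-)$ divides $\Sigma_+$ into two parts of equal area. Two disjoint proper lines cannot both do so, because the strip between them has positive area. A common point gives a trajectory that starts at rest in $D_-$, crosses $\Gamma$ once, and comes to rest in $D_+$. It is injective, because $d$ is strictly monotone along it in each side.
\end{proof}

\subsection{Winding numbers}

Let $a\in D_+\cap\inte\Omega$; the other side is treated identically. The states with position $a$ form a circle. Sending each of them to its excursion gives a loop
\[
\Lambda_a:S^1\to\Sigma_+,
\]
which depends continuously on $a$. For $\zeta\in\Sigma_+$ not on this loop, close the excursion $\zeta$ with the subarc of $\Gamma$ between its ends. Let $w_a(\zeta)$ be the winding number of the resulting curve about $a$. Clearly $w_a\circ\iota=-w_a$.

\begin{lemma}\label{lem:wind}
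For a suitable orientation of $\Lambda_a$, one has $\ind(\Lambda_a,\zeta)=w_a(\zeta)$ for all $\zeta$ not on $\Lambda_a$.
\end{lemma}

\begin{proof}
Parametrize the states of the closed excursions into $D_+$ by $Y=\Sigma_+\times[0,1]$. The states over $a$ form an embedded circle $F$ in its interior. The group $H_1(Y\setminus F)$ is generated by a meridian of $F$, whose position winds once about $a$. Hence, up to a fixed sign, the position of any loop in $Y\setminus F$ winds about $a$ as often as the loop links $F$.

Apply this to the boundary of $c\times[0,1]$, where $c$ is a path from $\zeta'$ to $\zeta$. The positions along its top and bottom lie in the arc $\Gamma$, so its winding number is $w_a(\zeta)-w_a(\zeta')$. Its linking number is the intersection number of $c$ with $\Lambda_a$, namely $\ind(\Lambda_a,\zeta)-\ind(\Lambda_a,\zeta')$. For $\zeta'$ near $\infty$, the excursion stays close to $\Gamma$ and both terms involving $\zeta'$ vanish.
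\end{proof}

\begin{definition}
A set $G\subset D_\pm\cap\inte\Omega$ is \emph{encircled} (relative to $\Gamma$) if there are an integer $m\neq0$ and an excursion $\zeta\in\Sigma_\pm$, at positive distance from $G$, such that $w_a(\zeta)=m$ for all $a\in G$.
\end{definition}

\begin{lemma}\label{lem:encircled}
\begin{enumerate}
\item[(i)] Every point of $\inte\Omega\setminus\Gamma$ has an encircled neighbourhood.
\item[(ii)] Let $\Gamma$ and $\Gamma'$ be traces of simple brake orbits that meet only at the origin, transversally. Let $D$ be a side of $\Gamma$ and $D'$ a side of $\Gamma'$. For some neighbourhood $U$ of the origin, either $D\cap U$ is encircled relative to $\Gamma$, or $D'\cap U$ is encircled relative to $\Gamma'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write the point as $a=q+dn$, as in Lemma \ref{lem:excursion}. The excursion through $a$ with velocity orthogonal to $n$ attains its unique maximum of $d$ there. So it passes through $a$ only once. For small $\eps>0$, the excursions through $a\pm\eps n$ in the same direction miss $a$ and pass on opposite sides of it. Their winding numbers differ by one, so one of them encircles a neighbourhood of $a$.

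(ii) Suppose that some excursion into $D$ has its ends in different components of $\Gamma\setminus\{0\}$. Near the origin, the associated closed curve consists of a single passage along $\Gamma$. Its winding number is zero on the side opposite to $D$, since that side is connected to the exterior of $\Omega$. The winding number is therefore $\pm1$ on $D\cap U$ for a small $U$, as required. The same argument applies to $D'$.

It remains to exclude the case in which neither $D$ nor $D'$ has such an excursion. Let $\Gamma(\sigma_0)=0$, and orient $\Gamma$ so that its unit tangent $e$ at the origin points into $D'$. On the excursions into $D$, the homeomorphism $P$ sends no point of $\{\sigma<\sigma_0\}$ into $\{\sigma>\sigma_0\}$, or conversely. It therefore preserves both sets and the segment $\{\sigma=\sigma_0\}$. As it preserves orientation, it is an increasing bijection of this segment in the coordinate $u$.

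Consequently, every excursion into $D$ that starts at the origin ends there. If its initial direction is close to $e$, so is its final direction. Likewise, every excursion into $D'$ that starts at the origin ends there.

Now launch a trajectory from the origin into $D\cap D'$, in a direction close to $e$. Its excursions into $D$ and into $D'$ both end at its first return to the origin. At that time its direction is close to $e$, and so points into $D'$. This is impossible at the end of an excursion into $D'$.
\end{proof}

\section{Stationary action on long horizons}\label{sec:main}

\subsection{Existence of stationary trajectories}

\begin{theorem}\label{thm:return}
Assume (A), and let $a\in\R^2$ and $E>V(a)$. There is $C>1$ such that, for every sufficiently large $S$, problem \eqref{eq:free} has a solution of energy $E$ for some $T\in[S,CS]$. In particular, the set of horizons with $\widetilde W_T(a)\ne\emptyset$ is unbounded.
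\end{theorem}

\begin{theorem}\label{thm:free}
Assume (A) and (H). For every $a\in\R^2$ and every $T>0$, problem \eqref{eq:free} has infinitely many solutions, and $\widetilde W_T(a)$ is unbounded above. More precisely, there is $c>0$ such that, for all large $E$, at least $cE^{1/2-1/\mu}$ solutions have energy at most $E$.
\end{theorem}

In polar coordinates, a potential satisfying (A) and (H) has the form $r^\mu W(\vartheta)$. For fixed $\mu$, the functions $W$ that arise form an open set $\mathcal V_\mu\subset C^\infty(S^1)$.

\begin{theorem}\label{thm:bolza}
Assume (A) and (H).
\begin{enumerate}
\item[(i)] If some simple brake orbit misses the origin, then \eqref{eq:bolza} has infinitely many solutions for all $a,b\in\R^2$ and $T>0$. Their number obeys the lower bound in Theorem \ref{thm:free}.
\item[(ii)] For every $\mu>2$, the hypothesis of (i) holds for a residual, hence dense, set of $W\in\mathcal V_\mu$.
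\end{enumerate}
\end{theorem}

The proofs rest on a criterion that prevents two moving loops from passing each other.

\subsection{A crossing principle}

\begin{lemma}\label{lem:cross}
Let $A_s,B_s:S^1\to\C$, $s\in[0,1]$, be continuous families of loops that avoid a finite set $F$. Suppose that
\[
Z\doteq\{(\theta,\theta',s):A_s(\theta)=B_s(\theta')\}
\]
is a union of disjoint closed sets $Z_0$ and $Z_1$, where $Z_0$ misses $\{s=1\}$ and $Z_1$ misses $\{s=0\}$. Then there are integers $c_1,c_2$ such that
\begin{equation}\label{eq:relation}
\ind(A_0,z)\ind(B_0,z)=c_1\ind(A_0,z)+c_2\ind(B_0,z)\qquad\text{for all }z\in F.
\end{equation}
\end{lemma}

\begin{proof}
Choose a smooth function on $S^1\times S^1\times[0,1]$ that equals $0$ near $Z_0\cup\{s=0\}$ and $1$ near $Z_1\cup\{s=1\}$. A regular level $S$ between these values is a closed oriented surface that misses $Z$ and is homologous to $\{s=0\}$. If $\xi,\xi'\in H^1(S;\Z)$ are the classes of the two circle coordinates, then $\langle\xi\cup\xi',[S]\rangle=1$.

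For continuous $f:S\to\C\setminus\{0\}$, let $[f]\in H^1(S;\Z)$ be its class. Put $e=[A-B]$. For $z\in F$, the function $f=(A-z)/(A-B)$ omits $0$ and $1$, and
\[
[f]=\ind(A_0,z)\,\xi-e,\qquad [f-1]=\ind(B_0,z)\,\xi'-e.
\]
The product of these classes is pulled back from $H^2(\C\setminus\{0,1\})=0$. Evaluating it on $[S]$ gives \eqref{eq:relation}, with $c_1=\langle\xi\cup e,[S]\rangle$ and $c_2=\langle e\cup\xi',[S]\rangle$.
\end{proof}

\begin{proposition}\label{prop:sweep}
Fix an energy $E>0$ and a simple brake orbit, and let $G$ be encircled. There is an infinite set $\mathcal K$ of positive integers, with bounded gaps, that has the following property. Let $k\in\mathcal K$, and let $a_s,b_s\in G$ and $T_s\in\R$ depend continuously on $s\in[0,1]$, with
\[
T_0<(k-1)\tau_-,\qquad T_1>(k+1)\tau_+ .
\]
Then:
\begin{enumerate}
\item[(i)] for some $s$, a trajectory of energy $E$ goes from $a_s$ to $b_s$ in time $T_s$;
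\item[(ii)] for some $s$, a trajectory of energy $E$ starts at $a_s$ and is at rest at time $T_s$.
\end{enumerate}
In each case the trajectory crosses $\Gamma$ exactly $k$ times, and $T_s\in[(k-1)\tau_-,(k+1)\tau_+]$.
\end{proposition}

\begin{proof}
Say $G\subset D_+$. There is a nonempty open set $N\subset\Sigma_+$ of excursions that miss $G$ and have the same winding number $m\ne0$ about all its points. Shrink $N$ so that it lies in one component of $\Sigma_+\setminus\beta_+$. Then $N'=\iota N$ lies in the other component, and its excursions have winding number $-m$.

Apply the recurrence theorem to $P^2\times P^2$ and $N\times N'$. For a transformation that preserves a finite measure, the return times of a set of positive measure have bounded gaps. This gives an infinite set $\mathcal K$ of even integers $k\ge2$, with bounded gaps, for each of which there are points
\[
z_1\in N\cap P^kN,\qquad z_2\in N'\cap P^kN'.
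\]
Fix such a $k$ and put $A_s=P^k\circ\Lambda_{a_s}$. These loops miss $z_1$ and $z_2$. By Lemma \ref{lem:wind}, they can be oriented so that their indices there are $m$ and $-m$.

For (i), put $B_s=\Lambda_{b_s}$. These loops also miss $z_1$ and $z_2$, with indices $m$ and $-m$. Relation \eqref{eq:relation} would give $m^2=(c_1+c_2)m=-m^2$, so it cannot hold.

For (ii), let every $B_s$ be the Jordan curve $\beta_+\cup\{\infty\}$. The loops $A_s$ lie in one compact subset of $\Sigma_+$. So there are points $z_0$ and $z_3$ near $\infty$ that all $A_s$ miss, with index zero. Choose $z_0$ in the component of $\Sigma_+\setminus\beta_+$ containing $N'$, and $z_3$ in the one containing $N$. Regard $(\Sigma_+\cup\{\infty\})\setminus\{z_0\}$ as the plane. With suitable orientations, the pairs $(\ind(A_0,\cdot),\ind(B_0,\cdot))$ at $z_1,z_2,z_3$ are
\[
(m,1),\qquad(-m,0),\qquad(0,1).
\]
In \eqref{eq:relation}, the last two force $c_1=c_2=0$, which contradicts the first.

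In both cases, a point of the coincidence set $Z$ represents a trajectory from $a_s$ that satisfies the terminal condition after exactly $k$ crossings. Its duration $\tau$ is a continuous function on $Z$, with values in $[(k-1)\tau_-,(k+1)\tau_+]$. Suppose that $\tau\ne T_s$ throughout $Z$. Then $Z_0=\{\tau>T_s\}$ and $Z_1=\{\tau<T_s\}$ satisfy the hypothesis of Lemma \ref{lem:cross}, whose conclusion has just been excluded.
\end{proof}

\subsection{Proofs of the existence theorems}

\begin{proof}[Proof of Theorem \ref{thm:return}]
Take a simple brake orbit of energy $E$. If $a\in\Gamma$, follow that orbit, whose rest times form an arithmetic progression. Otherwise $\{a\}$ is encircled, by Lemma \ref{lem:encircled}(i). Proposition \ref{prop:sweep}(ii), with $a_s=a$, gives a solution with $T\in[(k-1)\tau_-,(k+1)\tau_+]$ for every $k\in\mathcal K$. Since $\mathcal K$ has bounded gaps, $C=2\tau_+/\tau_-$ suffices.
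\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
Work at energy one. By \eqref{eq:scale}, it suffices to find trajectories that start at $a/R$ and are at rest at time $TR^\alpha$. Let $G_\rho=\{a/R:R\ge\rho\}$.

First, for any simple brake orbit and all large $\rho$, either $G_\rho\subset\Gamma$ or $G_\rho\cap\Gamma=\emptyset$. This is clear unless $a\neq0$ and a half of the orbit leaves the origin in the direction of $a$. If $\nabla V(a)$ is parallel to $a$, that half is a radial segment. Otherwise, the component of its acceleration orthogonal to $a$ is asymptotic to a nonzero multiple of $t^{\mu-1}$. It is then off the ray for all small $t>0$.

Let $\Gamma$ and $\Gamma'$ be the traces given by Lemmas \ref{lem:brake} and \ref{lem:beta}(ii). Suppose that one of them contains some $G_\rho$. Following that orbit from $a/R$ gives rest times $t(R)+k\tau$, where $\tau$ is its half period and $t(\cdot)$ is continuous and bounded. For every large $k$, the equation $t(R)+k\tau=TR^\alpha$ has a solution $R\ge\rho$.

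Otherwise, for large $\rho$, the connected set $G_\rho$ lies in one side of each trace. If one trace misses the origin, apply Lemma \ref{lem:encircled}(i) at the origin. If both contain it, apply Lemma \ref{lem:encircled}(ii). Either way, some $G_\rho$ is encircled relative to one of the two orbits.

For large $k\in\mathcal K$, let $R$ run from $\rho$ to a value with $TR^\alpha>(k+1)\tau_+$. Proposition \ref{prop:sweep}(ii), applied to the positions $a/R$ and the times $TR^\alpha$, gives the required trajectory.

In both cases, a solution is obtained for each $k$ in an infinite set with bounded gaps. Its energy $R^\mu$ is comparable to $k^{\mu/\alpha}$. Different $k$ give different solutions, since a solution determines $R$ and then $k$. As $\alpha/\mu=1/2-1/\mu$, the count follows.

Finally, a solution of energy $E$ satisfies
\[
\int_0^T\big(|\dot x|^2-\mu V(x)\big)\,dt=[x\cdot\dot x]_0^T=O(\sqrt E).
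\]
Its action is therefore $\frac{\mu-2}{\mu+2}ET+O(\sqrt E)$, so $\widetilde W_T(a)$ is unbounded above.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bolza}]
For (i), scale the given orbit to energy one. By Lemma \ref{lem:encircled}(i), a neighbourhood $G$ of the origin is encircled. It contains $a/R$ and $b/R$ for all large $R$. Apply Proposition \ref{prop:sweep}(i) to these positions and the times $TR^\alpha$, and conclude as in the preceding proof. Part (ii) follows from Lemma \ref{lem:brake} and Proposition \ref{prop:generic} in the Appendix.
\end{proof}

\begin{remark}
Theorem \ref{thm:free} needs no genericity. Neither does \eqref{eq:bolza} with $b=a$, since a solution of \eqref{eq:free} on $[0,T/2]$ returns to $a$ at time $T$. For general endpoints, the case in which $V$ is not even and every simple brake orbit passes through the origin is not decided here. No existence claim is made for nonzero terminal costs or for higher dimensions.
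\end{remark}

\section{A two-dimensional example}\label{sec:example}

Homogeneity allows one return map to serve at every energy. Without it, recurrence can be postponed further and further as the energy grows.

\begin{theorem}\label{thm:example}
There is a potential satisfying (A), $\nabla^2V\ge\frac12I$, and \eqref{eq:AR} with exponent $9/4$, that has the following property. For all $0<T_0<T_1$ there is $\rho>0$ such that neither \eqref{eq:free} nor \eqref{eq:bolza} has a solution when
\[
a,b\in(-\infty,-1]^2,\qquad |a|\ge\rho,\qquad T\in[T_0,T_1].
\]
\end{theorem}

In the example, each coordinate bounces off a stiff wall, as in the asymmetric oscillators of Fu\v c\'{\i}k \cite{Fuc}. A slight detuning prevents the two from being inside their walls at the same time.

Write $y^\pm=\max(\pm y,0)$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For small constants $\lambda,\eta_0>0$, put
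\begin{gather*}
\eta(z)\doteq\eta_0\exp(-e^{z^2}),\qquad
U(y,z)\doteq\int_0^y\chi\big(s/\eta(z)\big)\,(s^{13}+\lambda z^2s)\,ds,\\
V(x)\doteq\tfrac37|x|^{7/3}+\tfrac12|x|^2+\tfrac\lambda2x_1^2(1+|x|^2)^{-1/48}+U(x_1,x_2)+U(x_2,x_1).
\end{gather*}
The function $U$ is smooth, nonnegative, even in $z$, and zero for $y\ge0$. It is a smoothing of
\[
U_0(y,z)=\tfrac1{14}(y^-)^{14}+\tfrac\lambda2z^2(y^-)^2 .
\]
Indeed, the integrand of $U-U_0$ is supported in $|s|\le\eta(z)$. It is bounded, with its first two $z$-derivatives, by $C\eta(z)(1+z^2)^2e^{2z^2}\le C\eta_0$.

To check convexity, first let $y<-\eta(z)$. Up to $O(\eta_0)$, the matrix $\nabla^2U+\operatorname{diag}(0,\frac12|z|^{1/3})$ equals
\[
\begin{pmatrix}13y^{12}+\lambda z^2&2\lambda yz\\2\lambda yz&\lambda y^2+\frac12|z|^{1/3}\end{pmatrix}.
\]
This is positive semidefinite for $\lambda\le1/6$, because $y^2z^2\le y^{14}+|z|^{7/3}$. For $-\eta(z)\le y\le0$, one has $\partial_y^2U\ge0$, and the other second derivatives are $O(\eta_0)$. The first term of $V$ has Hessian at least $|x|^{1/3}I$, and the third has Hessian $O(\lambda)$. Hence $\nabla^2V\ge\frac12I$ for small $\lambda$ and $\eta_0$, and (A) holds.

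Moreover $\partial_jV=q_jx_j$, where, for $\{i,j\}=\{1,2\}$,
\begin{equation}\label{eq:q}
q_j=|x|^{1/3}+\chi\big(x_j/\eta(x_i)\big)(x_j^{12}+\lambda x_i^2)+\lambda(x_i^-)^2+e_j,
\qquad \tfrac12\le e_j\le2 .
\end{equation}
In the positive quadrant, $q_1-q_2=\lambda(1+|x|^2)^{-1/48}$. It follows from \eqref{eq:q} that $x\cdot\nabla V\ge\frac73V-C(1+|x|^2)$, which gives \eqref{eq:AR} with exponent $9/4$.

Consider a trajectory that starts in $(-\infty,-1]^2$ with large energy $E=\frac37R^{7/3}$, and put $N=R^{1/6}$. Below, $c$ and $C$ denote positive constants that may depend on $T_1$ but not on the trajectory. Conservation of energy gives
\begin{equation}\label{eq:bounds}
|x|\le R,\qquad x_j^-\le CN,\qquad q_j\le CE,\qquad q_j\le CN^2\ \text{ when }x_j>0 .
\end{equation}
Each $x_j$ is a nonzero solution of $\ddot x_j=-q_jx_j$, so its zeros are simple.

\begin{lemma}\label{lem:wall}
An interval $I\subset[0,T_1+1]$ on which $x_j<0$ has length at most $CR^{-7/12}$.
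\end{lemma}

\begin{proof}
Since $R^{-7/12}=o(1/N)$, it suffices to consider intervals of length $h\le1/N$. As $x_j$ has no zero in $I$, the inequality $\int q_j\varphi^2\le\int\dot\varphi^2$ holds for test functions $\varphi$ on $I$. Thus $\int_{I'}q_j\le C/h$, where $I'$ is the middle third of $I$.

By \eqref{eq:q}, $|x|^2\le C(q_j+\log^2E)$ on $I$, except possibly at times when $|x_j|<e^{-E^2}$. These times form at most two intervals, because $x_j$ is convex on $I$. Gronwall's inequality and $|x_j(0)|\ge1$ give $|x_j|+|\dot x_j|\ge e^{-CE}$, so their total length is at most $Ce^{CE-E^2}$. Consequently $\int_{I'}|x|^2\le C/h$.

For $k=1,2$, the equation of motion and \eqref{eq:bounds} give
\[
\int_{I'}q_kx_k^-=\int_{I'}\ddot x_k+\int_{I'}q_kx_k^+\le C\sqrt E .
\]
Hence $\int_{I'}x\cdot\nabla V\le CN^2/h+CN\sqrt E$. By convexity $V\le x\cdot\nabla V$, so
\[
2E\le\tfrac12\tfrac{d^2}{dt^2}|x|^2+3\,x\cdot\nabla V .
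\]
Integrating against a cutoff on $I'$ yields $Eh\le Ch^{-3}+CN\sqrt E$. Therefore $h\le CE^{-1/4}\le CR^{-7/12}$.
\end{proof}

Now rescale by $y(t)=x(t/N)/R$, so that $\ddot y_j=-Q_jy_j$ with $Q_j=q_j/N^2$. Put
\[
\Delta=R^{-3/8},\qquad\eps=R^{-1/5},\qquad\text{so that}\quad \eps^2=o(\Delta),\quad N\Delta=o(\eps).
\]
Where $y_j>0$, one has $0<Q_j\le C$. So each \emph{arch} of $y_j$, meaning a maximal interval of positivity, has length at least $c$. Where both coordinates are positive,
\begin{equation}\label{eq:Q}
Q_j=|y|^{1/3}+O(\eps),\qquad Q_1-Q_2=\lambda\Delta\,(R^{-2}+|y|^2)^{-1/48}.
\end{equation}

\begin{lemma}\label{lem:arch}
If $(s_j,t_j)$ is an arch of $y_j$ for $j=1,2$, and $|s_2-s_1|\le\eps$, then
\[
c\Delta\le(t_2-t_1)-(s_2-s_1)\le C\Delta .
\]
\end{lemma}

\begin{proof}
Let $s=\max s_j$, $t=\min t_j$, and $z_j=y_j/\dot y_j(s_j)$. At time $s$,
\[
z_j=s-s_j+O(\eps^3),\qquad\dot z_j=1+O(\eps^2),\qquad |y|\le\eps,\qquad|\dot y|^2=\tfrac67+O(\eps^2).
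\]
Let $r$ solve $\ddot r=-|r|^{1/3}r$ with $r(s)=0$ and $\dot r(s)=\sqrt{6/7}$. Let $s+\ell$ be its next zero. On $[s,\min(t,s+2\ell)]$, Gronwall's inequality gives $y=re+O(\eps)$ for a fixed unit vector $e$.

Thus $|Q_j-|r|^{1/3}|\le C\eps|r|^{-2/3}$ there, and the right side has integral $O(\eps)$. A second application of Gronwall's inequality gives $z_j=r/\dot r(s)+O(\eps)$ in $C^1$. It follows that $t=s+\ell+O(\eps)$, and that
\[
z_j(t)=O(\eps),\qquad\dot z_j(t)=-1+O(\eps),\qquad t_j-t=z_j(t)+O(\eps^2).
\]

The Wronskian $z_1\dot z_2-z_2\dot z_1$ therefore equals $s_2-s_1+O(\eps^2)$ at time $s$, and $t_2-t_1+O(\eps^2)$ at time $t$. Its increment is $\int_s^t(Q_1-Q_2)z_1z_2$. By \eqref{eq:Q}, this is at least $c\Delta$. It is at most $C\Delta$, because one of the numbers $\dot y_j(s_j)$ is bounded below and so $z_1z_2\le C|y|$. As $\eps^2=o(\Delta)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}]
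By Lemma \ref{lem:wall}, each interval of negativity of $y_j$ within $[0,N(T_1+1)]$ has length at most $\omega=CR^{-5/12}=o(\Delta)$. In particular, the first arches of both coordinates begin by time $\omega$.

Let $g_k$ be the end time of the $k$th arch of $y_2$ minus that of $y_1$. Only $O(N)$ arches begin before time $NT_1$. For these, induction using Lemma \ref{lem:arch} gives
\[
ck\Delta\le g_k\le Ck\Delta .
\]
Indeed, each pair of negative intervals changes the lag by at most $\omega$. The hypothesis of the lemma persists because $N\Delta=o(\eps)$.

Since $g_k>\omega$, the negative interval that follows the $k$th arch of $y_1$ ends before that of $y_2$ begins. Since $g_k+\omega=o(1)$, the latter ends during the next arch of $y_1$. So the two coordinates are never both negative at a time in $(\omega,NT_1]$.

In the original variables, no trajectory of sufficiently large energy has both $x(0)$ and $x(T)$ in $(-\infty,-1]^2$ with $T\in[T_0,T_1]$. As $E\ge V(a)$, this excludes \eqref{eq:bolza} for large $|a|$. A solution of \eqref{eq:free} returns to $a$ at time $2T$, so the same statement for $[2T_0,2T_1]$ excludes \eqref{eq:free}.
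\end{proof}

\appendix

\section{Generic simple brake orbits miss the origin}

\begin{proposition}\label{prop:generic}
For each $\mu>2$, the set of $W\in\mathcal V_\mu$ for which a simple brake orbit passes through the origin is meagre.
\end{proposition}

\begin{proof}
Scale such an orbit to energy one. Write it as $x:[t_-,t_+]\to\C$, with $t_-<0<t_+$, $x(0)=0$ and $\dot x(0)=\sqrt2e^{i\theta}$. After reversing time if necessary, one of the following holds:
\begin{enumerate}
\item[(a)] $W'(\theta)\neq0\ne W'(\theta+\pi)$, and $(\theta,t_-,t_+)$ solves the four equations $\dot x(t_\pm)=0$;
\item[(b)] $W'(\theta)\ne0$, and $(\theta,t_+)$ solves the three equations $\dot x(t_+)=0$, $W'(\theta+\pi)=0$;
\item[(c)] $\theta$ solves the two equations $W'(\theta)=W'(\theta+\pi)=0$.
\end{enumerate}
Each system is $C^1$ and has one more equation than unknowns.

It suffices to prove that, at each such solution, the derivative with respect to $W$ and the unknowns is onto. Indeed, the derivative then remains onto when the variations of $W$ are restricted to a suitable finite dimensional space $F$. This persists for $W$ in an open neighbourhood $\mathcal U$ and for the unknowns in a compact neighbourhood $K$. The set of $W\in\mathcal U$ with a solution in $K$ is closed in $\mathcal U$. It meets each translate of $F$ in a null set, since the intersection lies in a $C^1$ image of a manifold of dimension $\dim F-1$. So it is nowhere dense. Countably many sets $\mathcal U\times K$ cover all the solutions in question.

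Surjectivity is clear in case (c). In cases (a) and (b), take a covector that annihilates the range. Let $u_+\in\R^2$ be its component paired with $\dot x(t_+)$. It is enough to show that $u_+=0$. The remaining component then vanishes by symmetry in (a), and trivially in (b).

Let $\xi$ solve $\ddot\xi=-\nabla^2V(x)\xi$ with $\xi(t_+)=u_+$ and $\dot\xi(t_+)=0$. Varying $t_+$ shows that $u_+\cdot\ddot x(t_+)=0$. Hence the Wronskians of $\xi$ with the solutions $\dot x$ and $x+\alpha t\dot x$ vanish at $t_+$, and so also at $0$. This gives
\[
\xi(0)=\eta_0n,\qquad\dot\xi(0)=\eta_1n,\qquad n=ie^{i\theta},
\]
for real numbers $\eta_0,\eta_1$.

After a rotation and a reflection, $\theta=0$ and $W'(0)<0$. Vary $W$ in the direction $\varphi(\vartheta)=\eps\Phi(\vartheta/\eps)$, where $\Phi\in C_c^\infty(\R)$ is nonincreasing on $[0,\infty)$ and $\Phi(0)=1$. In polar components, the resulting variation of $u_+\cdot\dot x(t_+)$ is the negative of
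\begin{equation}\label{eq:variation}
\int_0^{t_+}r^{\mu-1}\big(\xi_\vartheta\,\varphi'(\vartheta)+\mu\,\xi_r\,\varphi(\vartheta)\big)\,dt .
\end{equation}
In case (a) there is a similar integral over $[t_-,0]$. In case (b) there is no other term when $\eps$ is small. The total must vanish for all small $\eps$.

As $t\downarrow0$, the equation $\frac d{dt}(r^2\dot\vartheta)=-r^\mu W'(\vartheta)$ gives $\dot\vartheta=ct^{\mu-1}(1+O(t^\mu))$ with $c>0$. Also $\xi_\vartheta=\eta_0+\eta_1t+O(t^\mu)$. Using $\vartheta$ as the variable of integration, the contribution of small $t>0$ to \eqref{eq:variation} is
\[
-c'\eta_0\,\eps+c''\eta_1\,\eps^{1+1/\mu}\int_0^\infty s^{1/\mu}\Phi'(s)\,ds+O(\eps^2),\qquad c',c''>0 .
\]

Every other contribution comes from a neighbourhood of a time with $\vartheta=0$ and $r>0$, because the orbit is simple. If $\dot\vartheta\ne0$ at such a time, the contribution is $O(\eps^2)$, since $\int_\R\Phi'=0$. Otherwise $\ddot\vartheta=-r^{\mu-2}W'(0)>0$. In a coordinate $s$ with $\vartheta=s^2$, the contribution is then a constant times $\eps^{1/2}$, plus $O(\eps^{3/2})$. This also holds at $t_\pm$, about which the integrands are even. These times are isolated and do not accumulate at $0$, so there are finitely many.

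Since $\frac12<1<1+\frac1\mu<\frac32$, the coefficients of $\eps$ and of $\eps^{1+1/\mu}$ must both vanish. Hence $\eta_0=\eta_1=0$, so $\xi=0$ and $u_+=0$.
\end{proof}

\end{document}
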